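\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

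\begin{document}

\title{\Large\textbf{On the Depth of Group Designs:\\ A Classification for Quantum Gate Sets with Swaps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Circuits on a line of $n$ qubits reproduce any fixed moment of the unitary group at logarithmic depth. The orthogonal and symplectic groups need linear depth, although their random states are almost indistinguishable from Haar-random ones. We explain both facts by one finite condition. Fix a design order $k$ and any set of local qudit gates, discrete or continuous, that contains the swaps. Call a nonzero proper subspace of $k$ copies of one qudit a \emph{vacuum} if $k$ copies of every gate preserve its tensor powers. We prove that without a vacuum, the gates form relative-error $k$-designs for the group they generate in depth $O(\log n)$. With a vacuum, linear depth is necessary, even using arbitrary local gates and ancillas. Polynomial depth always suffices.
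On qubits, we deduce that such a group has $4$-designs of sublinear depth if and only if it is the unitary group up to a finite on-site symmetry. It then has logarithmic-depth designs of every fixed order. In odd prime local dimension the same holds with order $6$. Finally, if $k$ copies of the gates conserve no additive charge and $k$ copies of the single-site input state lie in no vacuum, then the $k$-th moment of the group's random states is reached at polylogarithmic depth.
\end{abstract}

\tableofcontents

\section{Introduction}

Unitary designs reproduce the low moments of the Haar measure. They replace Haar-random unitaries in benchmarking and tomography, and they underlie many lower bounds on circuit complexity and on learning. A circuit built from restricted gates explores only a subgroup of the unitary group, and the relevant object is then a design for that subgroup.

Shaya, Holmes, Hirche and Angrisani~\cite{shaya} showed that the special orthogonal and symplectic groups match the unitary group in two operational senses. Their random states have exponential strong state complexity, and their Born distributions are hard to learn from statistical queries. The cost of their designs, however, is very different. On a line, unitary designs form in logarithmic depth~\cite{shh,ll}, whereas orthogonal and symplectic $2$-designs require linear depth~\cite{shh,grevink,west,ambient}. Ref.~\cite{shaya} ends by asking for a single explanation of why the groups agree in some respects and differ in others.

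In this work, we give an explanation that applies to every fixed gate set containing the swaps. At each fixed order $k$, there is exactly one obstruction to shallow designs: a subspace of $k$ copies of one qudit whose tensor powers are invariant under the gates. For the orthogonal and symplectic groups it is spanned by a Bell pair. A Bell pair is entangled between the copies, and this is why ensembles of states do not detect it.

We then determine which gate sets escape the obstruction. On qubits, a gate set with swaps that escapes it at order four is universal up to a finite on-site symmetry. In this setting, the known positive examples are therefore essentially the only ones.

\paragraph*{Related works.}
Logarithmic-depth unitary designs were constructed by Schuster, Haferkamp and Huang~\cite{shh} and by LaRacuente and Leditzky~\cite{ll}, by gluing designs on overlapping blocks. Li~\cite{li} obtained optimal bounds for unstructured circuits. Gluing has been extended to discrete on-site symmetries~\cite{phases} and to gauge symmetries~\cite{gauge}.

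The closest works to ours are those of Grevink et al.~\cite{grevink} and West et al.~\cite{west}. They prove linear lower bounds for the orthogonal, symplectic, Clifford and matchgate groups, and identify invariant states and subspaces of a few copies as the cause. Ref.~\cite{ambient} allows gates from outside the group, and Haah~\cite{haah} treats conserved charges. Our lower bound is a short version of these light-cone arguments. Our main contribution is the converse, which says that nothing else can prevent shallow designs, together with the resulting classification.

Polynomial-depth designs were known for particular groups, including the unitary and orthogonal groups~\cite{bhh,bh}, the symplectic group~\cite{chang}, and groups with continuous symmetries~\cite{lzl,yada}. Those bounds have explicit exponents. Ours holds for every gate set with swaps, but its exponent is not explicit. The moments of random symplectic and real states were compared with Haar moments in Refs.~\cite{westsp,schatzki}, and shallow state designs for these groups appear in Ref.~\cite{grevink}.

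The description of a permutation-invariant commutant by a polynomial ideal is due to Ivanyos~\cite{ivanyos}. He combined it with a theorem of Guralnick and Tiep~\cite{gt} to show that universality is decidable. We use both ingredients.

\paragraph*{Overview of results and proof ideas.}
The gate set and the order $k$ are fixed throughout, and our first three theorems assume swaps. Theorem~\ref{thm:dichotomy} shows that the depth of $k$-designs is at most logarithmic without a vacuum, at least linear with one, and always at most polynomial. Theorem~\ref{thm:classification} classifies, in prime local dimension, the groups with shallow designs of all orders. Theorem~\ref{thm:states} shows that, in the absence of charges, product inputs outside the vacua behave as if there were no obstruction. Theorem~\ref{thm:noswap} drops the swaps and shows that, for circuits made of the given gates, sublinear depth still implies logarithmic depth.

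The central object is the variety of single-site operators $T$ such that $T^{\otimes n}$ commutes with $k$ copies of the group. A singular $T$ gives a vacuum. If there is none, the variety is a finite group and its tensor powers span the whole commutant. This group then plays the role of the symmetric group in the gluing argument of Ref.~\cite{shh}. For the classification, we regard points of the variety as linear maps and compose them. Finiteness forces the positive ones to be projections, and this is rigid enough to determine the fourth moment of the group.

\paragraph*{Organization of the paper.}
Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} discusses their limitations. All proofs are in Appendix~\ref{app:proofs}.

\section{Framework}\label{sec:framework}

\paragraph*{Notation and gate sets.}
We consider $n$ qudits of dimension $q\ge2$ on a line, and write $D=q^n$. A \emph{gate set} $\sfG$ is any set of unitaries on $r\ge2$ qudits. It \emph{has swaps} if it contains the $r-1$ transpositions of neighbouring qudits. A circuit \emph{over} $\sfG$ consists of layers of gates from $\sfG$, placed on disjoint intervals of $r$ sites. We always take $n\ge r$.

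For an interval $J$, let $G_J$ be the closed group generated by the global phases and the gates placed inside $J$. We write $G_n$ for the group of the whole line. With swaps, $G_n$ contains all permutations of the sites, so it is also the group obtained by applying the gates to arbitrary $r$-tuples. Implicit constants may depend on $\sfG$, on $k$ and, in Theorem~\ref{thm:states}, on the input state. They never depend on $n$ or $\varepsilon$.

\paragraph*{Group $k$-designs.}
Let $\Phi_J(X)=\mathbb{E}\,U^{\otimes k}XU^{\dagger\otimes k}$ for Haar-random $U\in G_J$, and write $\Phi_n$ for the whole line. For an ensemble $\nu$ of $n$-qudit channels, such as unitary circuits, put $\Phi_\nu=\mathbb{E}_{\mathcal N\sim\nu}\,\mathcal N^{\otimes k}$.

\begin{definition}
The ensemble $\nu$ is a $k$-design for $G_n$ with \emph{additive error} $\varepsilon$ if $\norm{\Phi_\nu-\Phi_n}_\diamond\le\varepsilon$. It has \emph{relative error} $\varepsilon$ if $(1-\varepsilon)\Phi_n\preceq\Phi_\nu\preceq(1+\varepsilon)\Phi_n$ in the completely positive order.
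\end{definition}
Relative error $\varepsilon$ implies additive error $2\varepsilon$~\cite{bhh}.

\paragraph*{Vacua and charges.}
We group the $k$ copies of each qudit into one site $W=(\C^q)^{\otimes k}$ of dimension $d=q^k$. Then $U^{\otimes k}$ acts on $W^{\otimes n}$.

\begin{definition}
A \emph{vacuum of order $k$} is a subspace $0\ne S\subsetneq W$ such that $g^{\otimes k}$ preserves $S^{\otimes r}$ for every $g\in\sfG$. A \emph{charge of order $k$} is a non-scalar Hermitian operator $H$ on $W$ such that every $g^{\otimes k}$ commutes with the sum $\sum_{x=1}^rH_x$ over its $r$ sites.
\end{definition}
Neither condition involves $n$. The top eigenspace of a charge is a vacuum. A vacuum $S$ of order $k$ gives the vacuum $S\otimes\C^q$ of order $k+1$. We also define
\begin{equation}
\cX_k=\{T\in\mathrm{End}(W):\ [T^{\otimes r},g^{\otimes k}]=0\ \text{ for all } g\in\sfG\}.
\end{equation}
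Let $\Gamma_k$ be the group of unitary elements of $\cX_k$ modulo phases. It contains the permutations of the $k$ copies. Sums over $\Gamma_k$ run over unitary representatives.

\begin{table}[htbp]
\centering
\begin{tabular}{llcl}
\toprule
Qubit gates (with swaps) & Group, up to phases & Least order & Vacuum\\
\midrule
All two-qubit gates & $U(D)$ & none & \\
Gates commuting with $\sum_xZ_x$ & number-conserving & $1$ & $\ket0$\\
Real two-qubit gates & $SO(D)$ for $n\ge3$ & $2$ & $\ket{00}+\ket{11}$\\
Gates with $g^{\mathsf T}Y^{\otimes3}g=Y^{\otimes3}$ & $Sp(D/2)$ for odd $n$ & $2$ & $\ket{01}-\ket{10}$\\
Toffoli and Pauli gates & monomial & $2$ & $\spn\{\ket{00},\ket{11}\}$\\
Clifford gates & Clifford & $4$ & $X^{\otimes4}=Z^{\otimes4}=1$\\
\bottomrule
\end{tabular}
\caption{The least order at which familiar gate sets have a vacuum. For the last row see Ref.~\cite{zkgg}.}
\label{tab:examples}
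\end{table}

Table~\ref{tab:examples} gives examples. Its fourth row presents the symplectic group without a privileged qubit. The Lie algebra preserving the form $Y^{\otimes n}$ is spanned by the Pauli strings of odd weight. These are generated by the strings of weight one and three, and the form is antisymmetric for odd $n$.

\paragraph*{Finite on-site symmetries.}
Let $F\subset PU(q)$ be a finite group. Its preimage in $SU(q)$ acts by $f\mapsto f^{\otimes n}$. This gives a decomposition $(\C^q)^{\otimes n}=\bigoplus_\lambda R_\lambda\otimes V_\lambda$ into irreducible representations $R_\lambda$ and nonzero multiplicity spaces $V_\lambda$. The unitaries commuting with all $f^{\otimes n}$ form the group $U_F=\prod_\lambda U(V_\lambda)$. We put $SU_F=\prod_\lambda SU(V_\lambda)$, and write $\widehat U_F$ for the unitaries that commute with each $f^{\otimes n}$ up to a phase.

\begin{definition}
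A gate set is \emph{universal up to a finite symmetry} if there is a finite group $F\subset PU(q)$ such that $SU_F\subseteq G_n\subseteq\widehat U_F$ for all large $n$.
\end{definition}
For trivial $F$ this says that $G_n=U(D)$.

\section{Main theorems}\label{sec:main}

\paragraph*{Logarithmic or at least linear depth.}
Our first result identifies the only obstruction at a given order. Its upper bounds use only the given gates and achieve relative error. Its lower bound allows any local gates and concerns additive error. The dividing line is therefore the same for all of these conventions.

\begin{theorem}[Depth dichotomy]\label{thm:dichotomy}
Let $\sfG$ be a gate set with swaps, fix $k\ge1$, and let $\varepsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item If $\sfG$ has no vacuum of order $k$, then some ensemble of circuits over $\sfG$ of depth $O(\log(n/\varepsilon))$ is a $k$-design for $G_n$ with relative error $\varepsilon$.
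\item Suppose that $\sfG$ has a vacuum of order $k$. Let $\nu$ be an ensemble of channels whose outputs, outside a fixed set of $\ell$ sites, do not depend on the first input site. Then
\begin{equation}
\norm{\Phi_\nu-\Phi_n}_\diamond\ge1-\ell/n .
\end{equation}
In particular, additive error $\varepsilon$ requires depth at least $((1-\varepsilon)n-1)/(r-1)$, even with arbitrary gates on $r$ consecutive sites and any number of ancillas at each site.
\item In either case, some ensemble of circuits over $\sfG$ of depth $n^{O(1)}\log(2/\varepsilon)$ is a $k$-design for $G_n$ with relative error $\varepsilon$.
\end{enumerate}
\end{theorem}

The test behind (ii) prepares and measures each site separately, so it is efficient. Part (ii) also gives depth $\Omega(n^{1/\Delta})$ on a $\Delta$-dimensional grid for fixed $\varepsilon$. For finitely many gates with algebraic entries, the existence of a vacuum is a real algebraic condition in fixed dimension, so one can decide which case holds.

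\paragraph*{The groups with shallow designs of all orders.}
Theorem~\ref{thm:dichotomy} leaves room for gate sets whose first vacuum has very high order, and for unfamiliar groups with no vacuum at all. In prime local dimension neither occurs.

\begin{theorem}[Classification]\label{thm:classification}
Let $q$ be prime and let $\sfG$ be a gate set with swaps. Put $k_0=4$ if $q=2$ and $k_0=6$ otherwise. The following are equivalent.
\begin{enumerate}[(i)]
\item For some fixed $\varepsilon<1$, the groups $G_n$ have $k_0$-designs with additive error $\varepsilon$ in depth $o(n)$ on the line, using arbitrary gates of bounded range and ancillas.
\item For every fixed $k$, circuits over $\sfG$ form $k$-designs for $G_n$ with relative error $\varepsilon$ in depth $O(\log(n/\varepsilon))$.
\item $\sfG$ is universal up to a finite symmetry.
\end{enumerate}
If some $G_n$ is infinite modulo phases, the equivalence also holds with $k_0=2$.
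\end{theorem}

The value $4$ is optimal on qubits, because the Clifford group has no vacuum of order $3$. The last sentence shows that only discrete groups can postpone the obstruction beyond order two.

If the groups $G_n$ are connected and irreducible, then $F$ must be trivial. Indeed, the phases in the definition of $\widehat U_F$ are roots of unity of bounded order, so a connected group commutes with $f^{\otimes n}$ exactly. Among connected irreducible groups generated by qubit gate sets with swaps, $U(D)$ is thus the only one with $2$-designs of sublinear depth.

\paragraph*{Why the state ensembles agree.}
An ensemble of states probes $\Phi_n$ on a single input. The next result shows that, in the absence of charges, only the finite group $\Gamma_k$ is visible on a product input outside the vacua.

\begin{theorem}[State designs]\label{thm:states}
Let $\sfG$ be a gate set with swaps and with no charge of order $k$. Let $\psi\in\C^q$ be a unit vector such that $v=\psi^{\otimes k}$ lies in no vacuum of order $k$, and put $\rho=(\ket v\bra v)^{\otimes n}$. Then $\Gamma_k$ is finite and, for large $n$,
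\begin{equation}\label{eq:states}
\Bigl\lVert\Phi_n(\rho)-D^{-k}\sum_{T\in\Gamma_k}\bra vT^\dagger\ket v^{\,n}\,T^{\otimes n}\Bigr\rVert_1\le e^{-\Omega(n)} .
\end{equation}
Moreover, for every $\varepsilon\in(0,1)$, some ensemble $\nu$ of circuits over $\sfG$ of depth $\mathrm{polylog}(n/\varepsilon)$ satisfies $\norm{\Phi_\nu(\rho)-\Phi_n(\rho)}_1\le\varepsilon$.
\end{theorem}

Consider the orthogonal and symplectic rows of Table~\ref{tab:examples}. For large $n$, odd in the symplectic case, the commutant is spanned by tensor powers of single-site Brauer diagrams~\cite{brauer}. High tensor powers of finitely many non-proportional operators are linearly independent, so every element of $\cX_k$ is a multiple of a diagram. A charge $H$ would give infinitely many non-proportional elements $e^{sH}$, so there is none.

The range of a diagram that is not a permutation has two copies in a Bell pair. Hence $\Gamma_k$ is the symmetric group, and no vacuum contains $\psi^{\otimes k}$. Equation~\eqref{eq:states} then gives the Haar moments up to an exponentially small error, in agreement with Refs.~\cite{westsp,schatzki}. The three classical groups share $\Gamma_k$, which governs their states. They differ in the singular part of $\cX_k$, which governs the depth of their designs.

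\paragraph*{Gate sets without swaps.}
Some gate sets, such as matchgates, change their group when swaps are added. We have no finite criterion for these, but the gap between logarithmic and linear depth persists.

\begin{theorem}[No intermediate depth]\label{thm:noswap}
Let $\sfG$ be any gate set and fix $k$. Suppose that, for some fixed $\varepsilon_0<1$ and all large $n$, circuits over $\sfG$ of depth $o(n)$ form $k$-designs for $G_n$ with additive error $\varepsilon_0$. Then, for every $\varepsilon\in(0,1)$, circuits over $\sfG$ of depth $O(\log(n/\varepsilon))$ form such designs with additive error $\varepsilon$.
\end{theorem}

\section{Discussion and future work}\label{sec:discussion}

A vacuum is a code, possibly one-dimensional, on which every gate acts transversally. Theorems~\ref{thm:dichotomy} and~\ref{thm:classification} therefore give a kind of converse to the Eastin--Knill theorem~\cite{ek}. Every qubit gate set with swaps is either universal up to a finite symmetry or transversal on a nonzero proper subspace of four qubits.

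Several questions remain open. Our bounds hold at fixed $k$, and we do not control their constants as $k$ grows. Such control would be needed to obtain growth of complexity for general gate sets. In the presence of a vacuum, we do not know whether depth $n\,\mathrm{polylog}\,n$ always suffices. We also do not know whether $6$ can be replaced by $4$ for odd primes. For composite $q$, Theorem~\ref{thm:dichotomy} still applies but the list in Theorem~\ref{thm:classification} must be enlarged, since two independent universal chains placed side by side have shallow designs. Finally, our lower bound concerns a fixed geometry. It does not cover randomly chosen long-range layouts or nonlocal classical feedforward.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

We write $\tau$ for the normalized trace, $\langle X,Y\rangle=\tau(X^\dagger Y)$, and $|X|$ for the associated norm. The unnormalized Schatten norms are $\norm{X}_p$, and $\norm X=\norm X_\infty$. The channel $\Phi_n$ is the orthogonal projection onto the commutant $\cC_n$ of $\{U^{\otimes k}:U\in G_n\}$. The Choi operator of a map $\Lambda$ is $\Ch(\Lambda)=\sum_{i,j}\Lambda(\ket i\bra j)\otimes\ket i\bra j$.

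Besides textbook algebra, we use five published results.
\begin{enumerate}[(F1)]
\item If $P,P'$ are orthogonal projections, $h=1-P$ and $h'=1-P'$, then $hh'+h'h\ge-\norm{PP'-P\wedge P'}(h+h')$. Here $P\wedge P'$ projects onto the intersection of the ranges~\cite[Lemma 6.3]{fnw}.
\item Let $h_j$ be orthogonal projections, each commuting with all but at most two of the others. If the nonzero eigenvalues of $\sum_jh_j$ are at least $\gamma$, then $\prod_j(1-h_j)$, in any order, has norm at most $(1+\gamma/4)^{-1/2}$ on the orthogonal complement of their common kernel~\cite{aav}.
\item Given polynomials $f_1,\dots,f_s$ on $\C^N$, there are constants $c,m$ such that every $p$ in the ideal they generate equals $\sum_if_iu_i$ for entire functions $u_i$ with
\[
\sum_i\int|u_i|^2e^{-|z|}(1+|z|^2)^{-m}\,dz\le c\int|p|^2e^{-|z|}\,dz .
\]
This is \cite[Theorem 7.6.11]{hormander} for the Lipschitz plurisubharmonic weight $|z|$.
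\item If $N\ge5$, a closed subgroup of $U(N)$ whose Haar measure is an exact unitary $4$-design contains $SU(N)$~\cite[Theorem 1.4]{gt}. This relies on the classification of finite simple groups and is used only for Theorem~\ref{thm:classification}.
\item If any two distinct vertices of a finite simple graph have exactly one common neighbour, then some vertex is adjacent to all others~\cite{ers}.
\end{enumerate}

The next lemma is standard. Part (b) adapts a conversion from Ref.~\cite{bhh}.

\begin{lemma}\label{lem:basic}
Let $\sfG$ be any gate set.
\begin{enumerate}[(a)]
\item For each interval $J$, some finitely supported ensemble of circuits over $\sfG$ on $J$ has $\Phi_\nu=\Phi_J$.
\item An ensemble supported on $G_n$ has relative error at most $d^{2n}\norm{\Phi_\nu-\Phi_n}_{2\to2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A closed subsemigroup of a compact group is a group, so circuits are dense in $G_J$ up to phases. The mean of a measure lies in the relative interior of the closed convex hull of its support. A finite-dimensional convex set contains the relative interior of its closure. Hence $\Phi_J$ is a convex combination of the $k$-copy channels of finitely many circuits.

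(b) By Schur orthogonality, each nonzero eigenvalue of $\Ch(\Phi_n)$ is the multiplicity of an irreducible representation divided by its dimension. It is therefore at least $d^{-n}$. The support of $\Ch(\Phi_n)$ contains that of $\Ch(\Phi_\nu)$. Finally, $\norm{\Ch(\Lambda)}\le\norm{\Ch(\Lambda)}_2\le d^n\norm\Lambda_{2\to2}$ for $\Lambda=\Phi_\nu-\Phi_n$.
\end{proof}

\noindent\textbf{The two-layer circuit.}
Given $\xi$ and $n\ge2\xi$, cut the line into an even number of patches with lengths between $\xi$ and $2\xi$. The first layer applies $\Phi_J$ to the blocks formed by patches $(1,2),(3,4),\dots$. The second does so for $(2,3),(4,5),\dots$. If $n<2\xi$, we use the whole line as a single block.

We say that $\sfG$ \emph{glues} if, for all consecutive intervals $A,B,C$ with $|B|$ large, both $\Phi_{AB}\Phi_{BC}$ and $\Phi_{BC}\Phi_{AB}$ approximate $\Phi_{ABC}$ with error $e^{-\Omega(|B|)}$, uniformly in $A$ and $C$. The error may be additive or relative.

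\begin{lemma}\label{lem:depth}
If a gate set glues, then circuits over it form $k$-designs with error $\varepsilon$, of the same kind, in depth $O(\log(n/\varepsilon))$.
\end{lemma}
\begin{proof}
Put $\Lambda=\Phi_{AB}\Phi_{BC}-\Phi_{ABC}$. Its adjoint $\Lambda^*$ is the same expression in the other order. The number $\norm\Lambda_{2\to2}^2$ is the spectral radius of $\Lambda^*\Lambda$, so it is at most $\norm{\Lambda^*}_\diamond\norm\Lambda_\diamond$. We can therefore fix $b\ge r$ such that $\norm\Lambda_{2\to2}\le1/4$ whenever $|B|\ge b$.

Cut an interval $J$ with $|J|\ge2b$ into cells with lengths in $[b,2b)$. Let $P_j$ be the channel $\Phi$ of cells $j$ and $j+1$, and put $h=\sum_j(1-P_j)$. Every gate fits inside two neighbouring cells. Thus $P_j\wedge P_{j+1}$ is the channel of three cells, and $\ker h$ is the range of $\Phi_J$. By (F1), $h^2\ge h/2$. By (F2), applying all odd $P_j$ and then all even $P_j$ contracts $(\ker h)^\perp$ by $\sqrt{8/9}$.

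Each $P_j$ has constant depth by Lemma~\ref{lem:basic}(a), which also handles intervals with $|J|<2b$. Repeating and applying Lemma~\ref{lem:basic}(b), we approximate $\Phi_J$ with relative error $\eta$ in depth $O(|J|+\log(1/\eta))$.

Now take the two-layer circuit and merge its blocks from left to right. Each merger costs $e^{-\Omega(\xi)}$, and the final result is $\Phi_n$. Under composition with channels, additive errors add and the factors $1\pm\eta$ of relative errors multiply. It suffices to take $\xi$ a large multiple of $\log(n/\varepsilon)$ and to implement each block with error a small multiple of $\varepsilon/n$.
\end{proof}

\subsection{The structure of the commutant}

From here until Section~\ref{sec:noswap}, the gate set has swaps. The set $\cX_k$ is closed under scalar multiples, products and adjoints. Tracing out one copy maps it into $\cX_{k-1}$. A nonzero proper subspace is a vacuum exactly when its projector lies in $\cX_k$.

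Let $\cE=\mathrm{End}(W)$. We identify homogeneous polynomials $p$ of degree $n$ on $\cE$ with linear functionals on $\Sym^n\cE$, so that $p(T)$ is the value at $T^{\otimes n}$. On symmetric tensors, a product $pp'$ acts as $p\otimes p'$. Following Ref.~\cite{ivanyos}, let $\fa$ be the ideal generated by the polynomials of degree $r$ that annihilate $\cC_r\subseteq\Sym^r\cE$. Its zero set is $\cX_k$.

The group $G_n$ is generated by the phases, the site permutations and the gates on the first $r$ sites. Therefore
\begin{equation}\label{eq:ideal}
\cC_n=\Sym^n\cE\cap\bigl(\cC_r\otimes\cE^{\otimes(n-r)}\bigr)=\fa_n^\perp ,
\end{equation}
where $\fa_n^\perp$ is the annihilator in $\Sym^n\cE$ of the degree-$n$ part of $\fa$.

\begin{lemma}\label{lem:commutant}
Suppose that there is no charge of order $k$. Then $\Gamma_k$ is finite, and there is a homogeneous ideal $\fb$, whose nonzero zeros are the nonzero singular elements of $\cX_k$, such that
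\begin{equation}\label{eq:split}
\cC_n=\spn\{T^{\otimes n}:T\in\Gamma_k\}+\fb_n^\perp\qquad\text{for all large }n .
\end{equation}
If there is no vacuum of order $k$, then there is no charge, every element of $\cX_k$ is a multiple of a unitary, and the second summand is zero.
\end{lemma}
\begin{proof}
Let $T\in\cX_k$ be invertible and write $T^\dagger T=e^H$. The algebra $\cC_r$ contains $(T^\dagger T)^{\otimes r}$, and hence its logarithm $\sum_xH_x$. So $H$ is scalar, and $T$ is a multiple of a unitary.

Let $Z$ be the projective scheme defined by $\fa$, and let $T\in\cX_k$ be unitary. A direction $TH$ is Zariski tangent to $Z$ at $[T]$ exactly when
\[
\frac{d}{ds}(T+sTH)^{\otimes r}\Big|_{s=0}=T^{\otimes r}\sum_{x=1}^rH_x\in\cC_r .
\]
Then $\sum_xH_x\in\cC_r$. Since $\cC_r$ is closed under adjoints and there is no charge, the Hermitian and anti-Hermitian parts of $H$ are scalar. The tangent space of $Z$ at $[T]$ is thus zero. By Nakayama's lemma the local ring is a field, so $[T]$ is an isolated reduced point. A projective scheme has finitely many isolated points.

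It follows that $Z$ is the disjoint union of the finite reduced set $\Gamma_k$ and a closed subscheme supported on the singular elements. Let $\mathfrak c$ and $\fb$ be their saturated ideals. A homogeneous ideal agrees with its saturation in large degrees, so $\fa_n=\mathfrak c_n\cap\fb_n$ for large $n$. Taking annihilators and using \eqref{eq:ideal} gives \eqref{eq:split}.

Finally, the top eigenspace of a charge is a vacuum, and so is the range of any nonzero singular element of $\cX_k$. If there is no vacuum, the second subscheme is empty and $\fb$ is the unit ideal.
\end{proof}

When $\Gamma_k$ is finite, we fix $\theta\in(0,1)$ with $|\tau(T^\dagger T')|\le\theta$ for all distinct $T,T'\in\Gamma_k$, and put
\begin{equation}
\Psi_n(X)=\sum_{T\in\Gamma_k}\langle T^{\otimes n},X\rangle\,T^{\otimes n}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}[Proof of (i)]
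By Lemma~\ref{lem:depth}, it suffices to prove gluing with relative error. Given Lemma~\ref{lem:commutant}, we can follow the argument of Ref.~\cite{shh}. Write $T_J$ for the tensor power of $T$ on $J$. For large $|J|$, the operators $T_J$ with $T\in\Gamma_k$ span the commutant on $J$, and their Gram matrix is $\Id+O(\theta^{|J|})$. With $w_J$ its inverse,
\[
\Phi_J(X)=\sum_{T,T'}w_J(T,T')\,\langle T'_J,X\rangle\,T_J,\qquad w_J=\Id+O(\theta^{|J|}).
\]
Let $m=|ABC|$. Composing two of these maps gives
\[
\Phi_{AB}\Phi_{BC}(X)=\sum_{T,T',R,R'\in\Gamma_k}w_{AB}(T,T')\,w_{BC}(R,R')\,\tau(T'^\dagger R)^{|B|}\,
\langle T'_A\otimes R'_{BC},X\rangle\;T_{AB}\otimes R_C .
\]
A term with four equal labels has coefficient $1+O(\theta^{|B|})$. Every other term has coefficient $O(\theta^{|B|})$. Hence $\Phi_{AB}\Phi_{BC}-\Psi_m$ is a combination of maps $X\mapsto\langle V',X\rangle V$ with $V,V'$ unitary, and the absolute values of its coefficients sum to at most $\eta=O(\theta^{|B|})$. The same holds for $\Phi_{ABC}-\Psi_m$. Each such map has Choi operator $d^{-m}V\otimes\overline{V'}$, of norm $d^{-m}$.

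Since $\Gamma_k$ is a group, $\Pi=|\Gamma_k|^{-1}\sum_TT^{\otimes m}\otimes\overline T^{\otimes m}$ is an orthogonal projector, and $\Ch(\Psi_m)=d^{-m}|\Gamma_k|\Pi$. For $U\in G_{ABC}$, the operator $U^{\otimes k}$ commutes with every $T^{\otimes m}$, so its vectorization lies in the range of $\Pi$. Thus $\Ch(\Phi_{AB}\Phi_{BC})$ and $\Ch(\Phi_{ABC})$ are supported on $\Pi$, and both lie between $d^{-m}(|\Gamma_k|-\eta)\Pi$ and $d^{-m}(|\Gamma_k|+\eta)\Pi$. The relative error is at most $2\eta/(1-\eta)$. The other order is identical.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $S$ be a vacuum, and choose unit vectors $v\in S$ and $u\perp S$. Let $C$ be the set of $n-\ell$ output sites that do not depend on the first input. Measure at each site whether it lies in $S$, and accept if all sites of $C$ do. Under $\Phi_\nu$, the inputs $v^{\otimes n}$ and $u\otimes v^{\otimes(n-1)}$ are accepted with equal probability.

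Under $\Phi_n$, the first input stays in $S^{\otimes n}$ and is always accepted. The second stays orthogonal to $S^{\otimes n}$, so the set of sites found outside $S$ is nonempty. Its law is invariant under site permutations, so a uniformly chosen element of it is a uniform site. It therefore avoids $C$ with probability at most $\ell/n$.

Replacing $\Phi_n$ by $\Phi_\nu$ changes each of the two acceptance probabilities by at most $\frac12\norm{\Phi_\nu-\Phi_n}_\diamond$. This proves the inequality. At depth $t$ on the line we may take $\ell\le1+(r-1)t$.
\end{proof}

\begin{proof}[Proof of (iii)]
Give homogeneous polynomials the norm dual to $|\cdot|$. Let $f_1,\dots,f_s$ be an orthonormal basis of $\fa_r$, and let $p\in\fa_n$. Apply (F3) and keep only the degree-$(n-r)$ part of each $u_i$. This preserves $p=\sum_if_iu_i$. It does not increase the integrals, because different degrees are orthogonal for radial weights.

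The squared norm of a polynomial of degree $j$ is $\dim\Sym^j\cE$ times its mean square on the unit sphere, and this dimension is polynomial in $j$. With $N=\dim\cE$, the two radial integrals
\[
\int_0^\infty y^{2n+2N-1}e^{-y}\,dy\qquad\text{and}\qquad\int_0^\infty y^{2(n-r)+2N-1}e^{-y}(1+y^2)^{-m}\,dy
\]
have ratio $n^{O(1)}$. Therefore $\sum_i\norm{u_i}^2\le n^{O(1)}\norm p^2$.

Let $X$ be symmetric and orthogonal to $\cC_n$. By \eqref{eq:ideal}, $p=\langle X,\cdot\rangle$ belongs to $\fa_n$. The functional $\sum_if_i\otimes u_i$ has norm at most $n^{O(1)}|X|$, vanishes on the range of $\Phi_{[1,r]}$, and takes the value $|X|^2$ at $X$. Hence
\begin{equation}\label{eq:division}
|X|\le n^{O(1)}\,|X-\Phi_{[1,r]}X| .
\end{equation}

Now let $X\perp\cC_n$ be arbitrary, and put $\eta=\max_J|X-\Phi_JX|$ over intervals of length $r$. A swap of neighbours moves $X$ by at most $2\eta$, so any site permutation moves it by at most $n^2\eta$. The symmetrization of $X$ is thus within $n^2\eta$ of $X$, and it is still orthogonal to $\cC_n$. Applying \eqref{eq:division} to it gives $|X|\le n^{O(1)}\eta$.

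Consequently, the average of $\Phi_J$ over intervals of length $r$ has norm at most $1-n^{-O(1)}$ on $\cC_n^\perp$. This average has constant depth by Lemma~\ref{lem:basic}(a). Repeating it and applying Lemma~\ref{lem:basic}(b) proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classification}}

Let $\cM=\mathrm{End}(\C^q)$. Inside $\cM^{\otimes k}$, write $\cM_A$ for the operators on a set $A$ of copies, and $X^{(j)}$ for $X$ acting on copy $j$. For a unital $*$-subalgebra $\cB$, let $E_\cB$ be the orthogonal projection onto it and $\cB'$ its commutant. The map $E_\cB$ is unital and completely positive. A \emph{factor} is such a subalgebra with trivial centre.

Call a linear map $\Lambda:\cM^{\otimes a}\to\cM^{\otimes b}$ \emph{covariant} if $\Lambda^{\otimes r}$ intertwines conjugation by $g^{\otimes a}$ with conjugation by $g^{\otimes b}$ for every $g\in\sfG$. Compositions and adjoints of covariant maps are covariant. So are partial traces over copies, and the maps $X\mapsto TXT^\dagger$ with $T\in\cX_a$. For a Hermitian orthonormal basis $(e_i)$ of $\cM^{\otimes a}$, put
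\[
K(\Lambda)=\sum_ie_i\otimes\Lambda(e_i).
\]
This is a linear bijection onto $\cM^{\otimes(a+b)}$ that does not depend on the basis and respects tensor powers. Conjugation by a unitary sends one such basis to another. Hence $\Lambda$ is covariant if and only if $K(\Lambda)\in\cX_{a+b}$.

\begin{lemma}\label{lem:projection}
Suppose that there is no vacuum of order $2a$. Let $\Lambda$ be a covariant map on $\cM^{\otimes a}$ that fixes $\Id$ and is positive semidefinite for $\langle\cdot,\cdot\rangle$. Then $\Lambda$ is an orthogonal projection. If it is also completely positive, then $\Lambda=E_\cB$ for a factor $\cB$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:commutant}, $\cX_{2a}$ is a finite union of lines. The powers of $\Lambda$ therefore lie on finitely many lines, so $\Lambda$ has only one nonzero eigenvalue. It equals $1$, because $\Lambda(\Id)=\Id$.

If $\Lambda$ is completely positive, it is a unital channel, and its fixed points form a $*$-algebra $\cB$. A nontrivial central projection $P\in\cB$ would give $K(E_\cB)\,(P\otimes(\Id-P))=0$, as one sees in a basis adapted to $P\cB\oplus(\Id-P)\cB$. This is impossible, since $K(E_\cB)$ is a nonzero multiple of a unitary.
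\end{proof}

For prime $q$, the only factors in $\cM$ are $\C\Id$ and $\cM$. In the completely positive case with $a=1$, the map is therefore either the identity or $X\mapsto\tau(X)\Id$.

\begin{lemma}\label{lem:monomial}
Let $q$ be prime. Suppose that there is no vacuum of order $4$ if $q=2$, and none of order $6$ otherwise. Then every $T\in\Gamma_4$ has the form $(u_1\otimes u_2\otimes u_3\otimes u_4)\pi$, where $\pi$ permutes the copies.
\end{lemma}
\begin{proof}
Fix $j$, and put $\varphi(X)=TX^{(j)}T^\dagger$ and $\cA=\varphi(\cM)$. It suffices to show that $\cA$ is the algebra of a single copy.

\smallskip\noindent\emph{Qubits.}
Apply Lemma~\ref{lem:projection} to $\varphi^*E_{\cM_A}\varphi$. For every set $A$ of copies, either $\cA\subseteq\cM_A$ or all traceless elements of $\cA$ are orthogonal to $\cM_A$. Choose $A$ minimal with $\cA\subseteq\cM_A$. The images $\varphi(\sigma_1),\varphi(\sigma_2),\varphi(\sigma_3)$ of the Pauli matrices are then real combinations of Pauli strings with support exactly $A$.

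Two strings with the same support anticommute only if they differ in an odd number of places, and their product is supported on those places. Since $[\varphi(\sigma_1),\varphi(\sigma_2)]=2i\varphi(\sigma_3)$, the size of $A$ is odd.

Suppose that $|A|=3$, and regard $\varphi$ as a map into $\cM^{\otimes3}$. Then $K(\varphi)=\Id+R\in\cX_4$, where $R$ is a real combination of strings of weight four and $|R|^2=3$. Write the same operator as $K(\Lambda)$ for a covariant map $\Lambda$ on $\cM^{\otimes2}$. This map fixes $\Id$, kills the strings of weight one, and preserves the real span of the strings of weight two.

By Lemma~\ref{lem:projection}, $\Lambda^*\Lambda$ is a projection. Its rank is $|K(\Lambda)|^2=4$. So there are orthonormal real combinations $b_1,b_2,b_3$ of strings of weight two with
\[
K(\Lambda^*\Lambda)=\Id+\sum_{i=1}^3b_i\otimes b_i\in\cX_4 .
\]
This operator is a multiple of a unitary and $|K(\Lambda^*\Lambda)|=2$, so its operator norm is $2$. But in the product of singlets on copies $(1,3)$ and $(2,4)$, each $b_i\otimes b_i$ has expectation $1$, and the sum has expectation $4$. This contradiction shows that $|A|=1$.

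\smallskip\noindent\emph{Odd primes.}
For a factor $\cB\subseteq\mathrm{End}(\C^N)$ with Hermitian orthonormal basis $(e_i)$, we have $E_{\cB'}(X)=(\dim\cB)^{-1}\sum_ie_iXe_i$. The linear map $X\mapsto YXY^\dagger$ has trace $|\Tr Y|^2$. Any two factors therefore satisfy
\begin{equation}\label{eq:duality}
\Tr(E_{\cB_1'}E_{\cB_2'})=\frac{N^2}{\dim\cB_1\,\dim\cB_2}\,\Tr(E_{\cB_1}E_{\cB_2}).
\end{equation}

Let $\cL$ be the set of unital $*$-subalgebras $\cB\subseteq\cM^{\otimes3}$ with $E_\cB$ covariant. Equivalently, the gates preserve $\cB^{\otimes r}$. Thus $\cL$ is closed under commutants and permutations of the copies. It is finite by Lemma~\ref{lem:commutant}, and its members are factors by Lemma~\ref{lem:projection}. Their dimensions are $1$, $q^2$, $q^4$ or $q^6$. For $\cB_1,\cB_2\in\cL$, Lemma~\ref{lem:projection} shows that $E_{\cB_1}E_{\cB_2}E_{\cB_1}$ is the projection onto $\cB_1\cap\cB_2$. So this intersection is in $\cL$ and has dimension $\Tr(E_{\cB_1}E_{\cB_2})$.

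Call the members of dimension $q^2$ \emph{points}, and join two points if they commute. No point commutes with itself. Distinct points intersect in $\C\Id$, so by \eqref{eq:duality} their commutants intersect in a point. This is their unique common neighbour.

By (F5), some point commutes with all other points. It must be one of $\cM_1,\cM_2,\cM_3$, since only scalars commute with all three. By symmetry each of the three has this property, so there are no other points. Taking commutants, every member of $\cL$ of dimension at least $q^4$ contains the algebras of two copies.

Return to $\cA\subseteq\cM^{\otimes4}$, and compress $E_{\cA'}$ to $\cM_{\{2,3,4\}}=\cM_1'$. By Lemma~\ref{lem:projection}, the result projects onto $\cA'\cap\cM_{\{2,3,4\}}$, which is therefore in $\cL$. By \eqref{eq:duality}, its dimension is $q^4\Tr(E_\cA E_{\cM_1})\ge q^4$. So $\cA$ commutes with two copies and is supported on the other two. It is then a point on three copies, and hence the algebra of a single copy.
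\end{proof}

We will need the sizes of the symmetry sectors. For finite $F\subset PU(q)$, the character formula expresses $\dim V_\lambda$ as an average of $\overline{\Tr R_\lambda(f)}\,(\Tr f)^n$. Non-scalar $f$ have $|\Tr f|<q$. Thus every sector that occurs satisfies
\begin{equation}\label{eq:sectors}
\dim V_\lambda=\bigl(\dim R_\lambda/|F|+o(1)\bigr)D .
\end{equation}

\begin{lemma}\label{lem:universal}
Under the assumptions of Lemma~\ref{lem:monomial}, $\sfG$ is universal up to a finite symmetry.
\end{lemma}
\begin{proof}
The elements $u_1\otimes\dots\otimes u_4$ of $\Gamma_4$ form a finite group. Let $F\subset PU(q)$ be its projection onto the first factor. Since $\Gamma_4$ contains the permutations of the copies, all the $u_i$ in Lemma~\ref{lem:monomial} lie in $F$. Take $n$ large.

For $U\in G_n$, conjugation by $U^{\otimes4}$ fixes $u_1^{\otimes n}\otimes\dots\otimes u_4^{\otimes n}$, so it fixes each factor up to a phase. Thus $Uf^{\otimes n}U^\dagger=\chi_f(U)f^{\otimes n}$ for $f\in F$, and $G_n\subseteq\widehat U_F$. The $\chi_f$ are characters of $G_n$ with $\chi_f\chi_{f'}=\chi_{ff'}$. Their common kernel is $N=G_n\cap U_F$, and they form the full character group of the finite abelian group $G_n/N$.

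The commutant of four copies of $N$ splits into eigenspaces for conjugation by $G_n/N$. An operator in the eigenspace of $\chi_f$ is the product of $f^{\otimes n}$ on the first copy with an element of the four-copy commutant of $G_n$. By Lemmas~\ref{lem:commutant} and~\ref{lem:monomial}, it commutes with four copies of $U_F$. Hence $N$ and $U_F$ have the same commutant at order four, and therefore also at order two.

In particular, the image of $N$ in each $U(V_\lambda)$ is an exact $4$-design. By \eqref{eq:sectors} and (F4), it contains $SU(V_\lambda)$. The derived Lie algebra $\mathfrak n$ of $N$ is thus a semisimple subalgebra of $\bigoplus_\lambda\mathfrak{su}(V_\lambda)$ that maps onto each summand. Each of these maps is an isomorphism on one simple ideal and vanishes on the others.

Suppose that two sectors $\lambda\ne\mu$ used the same ideal. The two projections would then have the same kernel, and would induce an $N$-equivariant isomorphism $\mathfrak{su}(V_\lambda)\to\mathfrak{su}(V_\mu)$. Intertwiners of the conjugation action are determined by the commutant at order two, so this isomorphism would be $U_F$-equivariant. That is impossible, because $U(V_\lambda)$ acts trivially on $\mathfrak{su}(V_\mu)$. The ideals are therefore distinct. Comparing dimensions gives $\mathfrak n=\bigoplus_\lambda\mathfrak{su}(V_\lambda)$, so $SU_F\subseteq G_n$.
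\end{proof}

The next lemma uses the idea of the Eastin--Knill theorem~\cite{ek}.

\begin{lemma}\label{lem:continuous}
Let $q$ be prime, and suppose that some $G_n$ is infinite modulo phases. If there is no vacuum of order $2$, then there is none of any order.
\end{lemma}
\begin{proof}
Suppose that $P$ projects onto a vacuum $S$ of order $k>2$. Its partial traces onto pairs of copies are positive elements of $\cX_2$, so they are multiples of the identity. For each copy $j$, define
\[
\Lambda_j(X)=\frac q{\Tr P}\,\Tr_{\ne j}\bigl(PX^{(j)}P\bigr).
\]
This map is covariant, unital and completely positive. Moreover,
\[
\langle X,\Lambda_jX\rangle=\frac{\norm{PX^{(j)}P}_2^2}{\Tr P},\qquad |X|^2=\frac{\norm{X^{(j)}P}_2^2}{\Tr P}.
\]
By Lemma~\ref{lem:projection}, $\Lambda_j$ is the identity or $X\mapsto\tau(X)\Id$. In the first case $\cM_j$ preserves $S$. This cannot hold for all $j$, since $S$ is nonzero and proper. So for some $j$ we have $PX^{(j)}P=\tau(X)P$ for all $X\in\cM$.

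Choose a nonzero traceless Hermitian $h$ with $ih$ in the Lie algebra of $G_n$. Put $Q=P^{\otimes n}$ and $H=\sum_{l=1}^kh^{(l)}$. Then $H$ commutes with $Q$, and $Qh^{(j)}Q=\tau(h)Q=0$. Hence $\Tr(Qh^{(j)}H)=0$. On the other hand, the state $Q/\Tr Q$ is maximally mixed on each pair of copies, so $\Tr(Qh^{(j)}H)=\tau(h^2)\Tr Q>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Clearly (ii) implies (i). If (i) holds, there is no vacuum of order $k_0$ by Theorem~\ref{thm:dichotomy}(ii), and Lemma~\ref{lem:universal} gives (iii). For the variant with $k_0=2$, apply Lemma~\ref{lem:continuous} first.

Suppose that (iii) holds, and fix $k$. Every irreducible representation of $SU_F$ in $k$ copies is a tensor product of Schur modules of the $V_\lambda$, with $k$ boxes in total. By the hook-content formula, a module with $j$ boxes has dimension at least $(\dim V_\lambda-j)^j/j!$. By \eqref{eq:sectors}, every nonzero invariant subspace has dimension $\Omega(q^{kn})$. A vacuum would give one of dimension at most $(q^k-1)^n$. So there is no vacuum, and Theorem~\ref{thm:dichotomy}(i) gives (ii).
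\end{proof}

\subsection{Proof of Theorem~\ref{thm:states}}

\begin{proof}
The group $\Gamma_k$ is finite by Lemma~\ref{lem:commutant}. We first construct a projector that annihilates the second summand of \eqref{eq:split} and almost fixes the input.

\smallskip\noindent\emph{A test that excludes the vacua.}
The vacua of each dimension form a closed subvariety of a Grassmannian. Since Grassmannians are projective, the union of all vacua is a Zariski closed cone in $W$, or is empty. It does not contain $v$. Hence some homogeneous polynomial, of degree $s\ge1$, vanishes on it but not at $v$. Equivalently, there is a symmetric unit vector $y\in W^{\otimes s}$ that has nonzero overlap with $v^{\otimes s}$ and is orthogonal to $S^{\otimes s}$ for every vacuum $S$.

The entries of $\bra yT^{\otimes s}$ are polynomials in $T$ that vanish on the singular elements of $\cX_k$. By the Nullstellensatz, there is an $m$ such that every product of $m$ of them lies in $\fb$. Every $X'\in\fb_n^\perp$ therefore satisfies $(\bra y^{\otimes m}\otimes\Id)X'=0$. As $X'$ is symmetric, this holds on any $m$ disjoint groups of $s$ sites.

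Choose $\lfloor n/s\rfloor$ disjoint groups and measure $\ket y\bra y$ on each. Let $Q$ project onto the event of at least $m$ successes. Then $QX'=0$ for all $X'\in\fb_n^\perp$. Both in $\rho$ and in the maximally mixed state, the outcomes are independent with a fixed positive success probability. So $\Tr[\rho(\Id-Q)]$ and $\tau(\Id-Q)$ are at most $e^{-\Omega(n)}$.

\smallskip\noindent\emph{The moments.}
We claim that every operator $Y$ with $\norm Y_1\le1$ satisfies
\begin{equation}\label{eq:compare}
\norm{\Phi_n(Y)-\Psi_n(Y)}_1\le O\bigl(\norm{Y(\Id-Q)}_1\bigr)+e^{-\Omega(n)} .
\end{equation}
The difference lies in the $*$-algebra $\cC_n$, and both maps are self-dual for the trace pairing. The left side is thus the maximum of $|\Tr[(X-\Psi_nX)Y]|$ over $X\in\cC_n$ with $\norm X\le1$.

Use \eqref{eq:split} to write $X=X_0+X'$, with $X_0=\sum_Tc_TT^{\otimes n}$ and $X'\in\fb_n^\perp$. Then $QX=\sum_Tc_TQT^{\otimes n}$, and the Gram matrix of the operators $QT^{\otimes n}$ tends to the identity. Hence $c_T=O(1)$ and $\norm{X'}=O(1)$. It follows that $\norm{X_0-\Psi_nX_0}=O(\theta^n)$. Since $X'=(\Id-Q)X'$, we also have $\norm{\Psi_nX'}=O(\tau(\Id-Q))$ and $|\Tr(X'Y)|=O(\norm{Y(\Id-Q)}_1)$. This proves \eqref{eq:compare}.

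For $Y=\rho$ we have $\norm{\rho(\Id-Q)}_1=\Tr[\rho(\Id-Q)]^{1/2}$, which gives \eqref{eq:states}.

\smallskip\noindent\emph{The circuit.}
Apply the two-layer circuit to $\rho$. If it has a single block, it is exact. Otherwise, use \eqref{eq:states} on each block $J_i$ of the first layer. Provided that $ne^{-\Omega(\xi)}$ is small, the state after that layer is within $ne^{-\Omega(\xi)}$ in trace norm of
\[
\sum_{T_1,T_2,\ldots\in\Gamma_k}\ \bigotimes_i\ \bra vT_i^\dagger\ket v^{\,|J_i|}\,(T_i/d)^{\otimes|J_i|}.
\]
In each term, a block of the second layer receives $Y=(T_i/d)^{\otimes a}\otimes(T_{i+1}/d)^{\otimes b}$ with $a,b\ge\xi$. If $T_i=T_{i+1}$, the block fixes $Y$. Otherwise $\norm{\Psi_{a+b}(Y)}_1\le|\Gamma_k|\theta^\xi$ and $\norm{Y(\Id-Q)}_1=\tau(\Id-Q)$, where $Q$ is the test on $a+b$ sites. By \eqref{eq:compare}, the output then has trace norm at most $\eta=e^{-\Omega(\xi)}$.

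The non-constant sequences $(T_i)$ therefore contribute at most $|\Gamma_k|\bigl((1+|\Gamma_k|\eta)^n-1\bigr)$. The constant sequences sum to $\Psi_n(\rho)$, which is within $e^{-\Omega(n)}\le e^{-\Omega(\xi)}$ of $\Phi_n(\rho)$. Taking $\xi$ a large multiple of $\log(n/\varepsilon)$ makes the total error at most $\varepsilon/2$. Finally, implement each block with additive error $\varepsilon/(2n)$ using Theorem~\ref{thm:dichotomy}(iii). The depth is $\xi^{O(1)}\log(n/\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noswap}}\label{sec:noswap}

The argument is a diamond-norm analogue of finite-size criteria for spectral gaps~\cite{kl}.

\begin{proof}
By Lemma~\ref{lem:depth}, it suffices to prove gluing with additive error. We treat one order, since the other is its mirror image. For consecutive intervals of lengths $a,b,c$, put
\[
\delta(a,b,c)=\norm{\Phi_{AB}\Phi_{BC}-\Phi_{ABC}}_\diamond,\qquad
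\eta(b)=\sup\{\delta(a,b',c):\ b'\ge b,\ a\le b',\ c\le b'\}.
\]
The function $\eta$ is nonincreasing. We first show that it tends to zero.

A circuit over $\sfG$ on $ABC$ of depth at most $b/(r-1)$ factors as $U_{AB}U_{BC}$ with $U_{AB}\in G_{AB}$ and $U_{BC}\in G_{BC}$. Here $U_{AB}$ consists of the gates in the forward light cone of $A$. An ensemble $\nu$ of such circuits thus satisfies $\Phi_{AB}\Phi_\nu\Phi_{BC}=\Phi_{AB}\Phi_{BC}$, so $\delta(a,b,c)\le\norm{\Phi_\nu-\Phi_{ABC}}_\diamond$. Composing $j$ independent copies of the assumed design gives error at most $\varepsilon_0^j$, and the depth remains $o(n)$ for fixed $j$. Hence $\eta(b)\to0$.

Next we prove two inequalities. If $A=A_1A_2$, then $\Phi_{AB}\Phi_{BC}=\Phi_{AB}\Phi_{A_2B}\Phi_{BC}$. Gluing the last two factors first gives $\delta(a,b,c)\le\delta(a_2,b,c)+\delta(a_1,a_2+b,c)$. The same holds on the side of $C$. Cutting $A$ and $C$ into pieces of length $b$, starting from $B$, yields
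\begin{equation}\label{eq:add}
\delta(a,b,c)\le\sum_{0\le i<a/b}\ \sum_{0\le j<c/b}\eta\bigl((1+i+j)b\bigr).
\end{equation}
If $B=B_1B_2$, the channels $\Phi_{AB_1}$ and $\Phi_{B_2C}$ commute. Therefore
\begin{equation}\label{eq:mult}
\Phi_{AB}\Phi_{BC}-\Phi_{ABC}=(\Phi_{AB}\Phi_{B_2C}-\Phi_{ABC})(\Phi_{AB_1}\Phi_{BC}-\Phi_{ABC}).
\end{equation}

Take a triple in the definition of $\eta(2b)$, and split its middle interval as evenly as possible. In each factor of \eqref{eq:mult}, the overlap has length at least $b$, and the outer intervals are at most six and three times as long. By \eqref{eq:add}, each factor has norm at most $18\,\eta(b)$. Thus $\eta(2b)\le324\,\eta(b)^2$.

Since $\eta(b)\to0$, iterating this inequality gives $\eta(b)\le e^{-\Omega(b)}$ for large $b$. Substituting into \eqref{eq:add} gives $\delta(a,b,c)\le e^{-\Omega(b)}$ uniformly in $a$ and $c$, as required.
\end{proof}

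\end{document}
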